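# SUBSAMPLES OF RANDOM SIZE AND THE ARITHMETIC OF THE MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-lattice population, the subsample and half-sample histograms of the sample mean are both normal up to $o(n^{-1/2})$. The two methods are shown to differ for lattice data. Suppose the population is integer valued, with span one and finite fourth moment. The half-sample histogram then stays at a distance of order at least $n^{-1/2}$ from the normal law. Hartigan's subsample histogram is within $o(n^{-1/2})$ if and only if the population mean is irrational. If the mean has irrationality exponent $\nu$, the best almost sure exponent for the error is $1/2+1/(2\nu)$, which equals $3/4$ for almost every mean. The error is $O_p(n^{-3/4})$ exactly when the mean is badly approximable. For almost every mean, the normalized error has a limit law in logarithmic average, described by a random planar lattice. These results follow from an expansion, with remainder $O(n^{-1}\log n)$, for the distribution of a ratio of two lattice sums. The same dichotomy and rates hold for the distance of the Poisson bootstrap from its Edgeworth expansion, and for the error of Efron's bootstrap for a standardized ratio of aperiodic lattice means with finite fourth moments.

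*Key words and phrases:* Subsample method, half-sample method, Poisson bootstrap, lattice distribution, Edgeworth expansion, ratio estimator, Diophantine approximation.

## 1. Introduction

Hartigan (1969) proposed judging the variability of an estimator from its values on all subsets of the sample. The half-sample method keeps only the subsets of size $[n/2]$. A random subset has size $n/2+O_p(\sqrt n)$, so the two methods are usually treated as interchangeable.

Babu (1992) wrote the subsample histogram as a binomial mixture of fixed-size histograms. For the mean of a non-lattice population, he showed that both methods give the normal law up to $o(n^{-1/2})$. He also found that subsamples of size $\lambda n$, with $\lambda=(1-1/\sqrt5)/2$, reproduce the skewness; see also Wu (1990). Later refinements, such as those of Booth and Hall (1993) and Bertail (1997), also concern statistics with smooth Edgeworth expansions.

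For lattice populations, Esseen's (1945) expansion contains a discontinuous term of order $n^{-1/2}$. Singh (1981) showed that this term prevents second order accuracy of the bootstrap. Babu and Singh (1985) obtained the corresponding term for sampling without replacement. The usual remedy is to add noise (Lahiri (1993)). In Hartigan's mixture, however, the means of subsamples of size $k$ lie in $k^{-1}\mathbb Z$, and about $\sqrt n$ different lattices are superposed. Does this remove the discontinuous term, and if so, how completely?

The answer depends on how well the population mean is approximated by fractions. The methods are described in the next section. Section 3 gives an analogue of Esseen's expansion for a ratio of lattice sums, together with a formula for its Kolmogorov distance from the smooth expansion. In Section 4, assuming four moments, we determine exactly when Babu's theorem on the subsample histogram extends to lattice data, and we find the sharp rates. The limit law of the error, for almost every mean, is obtained in Section 5. Section 6 makes two comparisons with Efron's bootstrap.

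Several of the ideas have precedents. The concentration of ratios of counts at simple fractions was described by Trifonov et al. (2011). Decrouez and Hall (2013) showed that Diophantine properties of the ratio of two sample sizes govern the lattice term for a sum of two independent means. For $U$-statistics, a non-lattice linear part gives $o(n^{-1/2})$ accuracy (Helmers (1991)), which suggests the sufficiency of irrationality but gives no rate. Random lattices appear in the work of Dolgopyat and Fernando (2023) on Edgeworth expansions for discrete sums, and of Marklof (2024) on smallest denominators. To our knowledge, the expansion of Section 3 and the resulting rates and limit law are new.

All results concern standardized statistics. Nothing is claimed about Studentized statistics or the coverage of confidence intervals. The proof of the basic expansion is deferred to the Appendix.

## 2. Description of the methods

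Let $X_1,\ldots,X_n$ be i.i.d. and integer valued, with $EX_1^4<\infty$. Assume that the differences of the atoms have greatest common divisor one. Any non-degenerate lattice population is reduced to this form by an affine map, which leaves the standardized histograms unchanged. Let $\mu,\sigma^2,\gamma$ be the mean, variance and skewness, and let $\bar X,\sigma_n^2,\gamma_n$ be those of the empirical distribution.

Let $W_1,\ldots,W_n$ be i.i.d. weights, independent of the sample. They are either Bernoulli with a fixed parameter $p\in(0,1)$, or Poisson with mean $p=1$. Write $d^2$ for their variance and $c_W$ for their skewness. With $P_W$ denoting probability given the sample, put

$$D_W(x)=P_W\left(\frac{\sum W_iX_i}{\sum W_i}\le \bar X+\frac{d\sigma_n x}{p\sqrt n}\right),\qquad G_W(x)=\Phi(x)+\frac{c_W\gamma_n}{6\sqrt n}(1-x^2)\phi(x),$$

$$\Delta_n=\sup_x|D_W(x)-G_W(x)|.$$

A ratio with non-positive denominator may be given any value. Three cases are of particular interest.

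- Bernoulli weights with $p=1/2$ give Hartigan's method. In Babu's notation $D_W(x)=D_S(x\sigma_n)$, and $G_W=\Phi$.
- Bernoulli weights with $p=\lambda$ give a random-size version of Babu's scheme, with $c_W=1$.
- Poisson weights give the Poisson bootstrap (Hanley and MacGibbon (2006)), again with $c_W=1$.

Fractions $a/q$ are always in lowest terms, with $q\ge1$. The *irrationality exponent* $\nu\in[2,\infty]$ of an irrational $\mu$ is the supremum of those $\nu'$ for which $|\mu-a/q|<q^{-\nu'}$ has infinitely many solutions. A number is *badly approximable* if $\inf q^2|\mu-a/q|>0$. Almost every number, and every algebraic irrational, has $\nu=2$. Quadratic irrationals are badly approximable. By Dirichlet's theorem, for every real $y$ and $Q\ge1$ there is a fraction with $q\le Q$ and $|qy-a|\le1/Q$. See Schmidt (1980) for these facts.

Throughout, $\xi$ is a standard normal variable, and $c,C$ are positive constants that may change from line to line.

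## 3. The distribution of a ratio of lattice sums

Let $Y_1,\ldots,Y_n$ be independent random vectors in $\mathbb Z^2$, with sum $(S,N)$. Suppose that for some $K\ge1$,

$$\sum E|Y_i|^4\le Kn,\qquad EN\ge n/K,\tag{3.1}$$

$$|Ee^{i(t_1S+t_2N)}|\le e^{-n|t|^2/K}\quad\text{for }t\in[-\pi,\pi]^2.\tag{3.2}$$

Both eigenvalues of the covariance matrix of $(S,N)$ are then of exact order $n$. Put

$$r=\frac{ES}{EN},\qquad T=S-rN,\qquad \tau^2=\operatorname{Var}T,\qquad h=\frac{\tau}{EN},$$

$$\beta=\frac{\operatorname{Cov}(T,N)}{\tau EN},\qquad \omega^2=\operatorname{Var}N-\frac{\operatorname{Cov}(T,N)^2}{\tau^2},\qquad \kappa=\omega h .$$

Thus $\tau\asymp\omega\asymp h^{-1}\asymp\sqrt n$, $\kappa\asymp1$ and $\beta=O(n^{-1/2})$. The distribution function of the standardized ratio and its formal Edgeworth expansion are

$$F(x)=P(S/N\le r+hx),\qquad G(x)=\Phi(x)+\phi(x)\left\{\beta x^2+\frac{ET^3}{6\tau^3}(1-x^2)\right\}.$$

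On this scale the fraction $a/q$ sits at $x_{a/q}=(a/q-r)/h$.

Let $\psi(t)=\lfloor t\rfloor-t+1/2$. For $s\ge0$ and $b>0$ define

$$B(t,s)=E\psi(t+s\xi),\qquad A(s)=\sup_t|B(t,s)|,\qquad \Psi(z,b)=\sup_u\phi(z+u/b)A(|u|).$$

Clearly $A(s)\le A(0)=1/2$. For $s>0$,

$$B(t,s)=\sum_{j\ge1}(\pi j)^{-1}e^{-2\pi^2j^2s^2}\sin 2\pi jt,$$

so $A(s)\le Ce^{-s^2}$. Since $\phi$ is Lipschitz, $\Psi$ is continuous and

$$\tfrac12\phi(z)\le\Psi(z,b)\le\tfrac12\phi(z)+C/b.\tag{3.3}$$

Separating the cases $|u/b|\le|z|/2$ and $|u/b|>|z|/2$ gives

$$\Psi(z,b)\le C\exp\{-z^2\min(1,b^2)/8\}.\tag{3.4}$$

**THEOREM 3.1.** *Assume (3.1) and (3.2), and put $Q=\omega/\sqrt{\log n}$. For large $n$ the following hold, with constants depending only on $K$.*

i) *For every fraction $a/q$,*

$$P(S/N=a/q)=\frac{\phi(x_{a/q})}{q\tau}+O\left(\frac{\log n}{n}\right).$$

ii) *Let $x$ be real. Let $a/q$ be any fraction with $q\le Q$ such that $\delta=qh(x-x_{a/q})$ satisfies $|\delta|\le1/Q$. Then*

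$$F(x)=G(x)+\frac{\phi(x)}{q\tau}B\big((1+\beta x)\delta EN,\ \omega|\delta|\big)+O\left(\frac{\log n}{n}\right).$$

iii) *With $M_n=\sup_{a/q}q^{-1}\Psi(x_{a/q},q\kappa)$,*

$$\sup_x|F(x)-G(x)|=\frac{M_n}{\tau}+O\left(\frac{\log n}{n}\right).$$

A fraction as in ii) always exists, by Dirichlet's theorem applied to $r+hx$. Thus the single sawtooth of Esseen's expansion is replaced by one sawtooth for each fraction. It has amplitude proportional to $1/q$, and it is damped out at a distance of order $1/q$ from $x_{a/q}$. When the relevant denominators are large, i), iii) and (3.3) say that the Kolmogorov distance is essentially half the largest atom.

## 4. Subsample histograms of a lattice mean

**THEOREM 4.1.** *Under the assumptions of Section 2, each of the weight schemes has the following properties.*

i) *If $\mu$ is irrational, then $\sqrt n\,\Delta_n\to0$ a.s. If $\mu$ is a fraction with denominator $b$, then $\sqrt n\,\Delta_n$ converges in distribution to the strictly positive variable*

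$$(bd\sigma)^{-1}\,\Psi(p\xi/d,\ bd^2\sigma/p).$$

ii) *If $\mu$ is irrational with exponent $\nu$, then*

$$\limsup_{n\to\infty}\frac{\log\Delta_n}{\log n}=-\frac12-\frac1{2\nu}\quad a.s.$$

iii) *$\Delta_n=O_p(n^{-3/4})$ if and only if $\mu$ is badly approximable. In that case also $1/\Delta_n=O_p(n^{3/4})$.*

iv) *If $\mu$ is irrational with $\nu=2$, then $\int|D_W-G_W|\,d\Phi=O(n^{-1+\epsilon})$ a.s., for every $\epsilon>0$.*

PROOF. Condition on the sample and take $Y_i=W_i(X_i,1)$. The strong law gives (3.1) for all large $n$.

For both kinds of weights, the left side of (3.2) is at most

$$\exp\Big\{-d^2\sum_i\big(1-\cos(t_1X_i+t_2)\big)\Big\}.$$

Choose a finite set $\mathcal E$ of atoms whose differences have greatest common divisor one. Almost surely, each of them eventually occurs at least $cn$ times. On $[-\pi,\pi]^2$ the function $\sum_{j\in\mathcal E}(1-\cos(t_1j+t_2))$ vanishes only at the origin, where its Hessian is positive definite. It is therefore at least $c|t|^2$. So, almost surely, (3.2) holds for all large $n$ with a non-random $K$.

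In the notation of Section 3,

$$r=\bar X,\qquad \beta=0,\qquad \tau=d\sigma_n\sqrt n,\qquad h=\frac{d\sigma_n}{p\sqrt n},\qquad \kappa=\frac{d^2\sigma_n}{p},$$

and $F=D_W$, $G=G_W$. Hence $\Delta_n=M_n/\tau+O(n^{-1}\log n)$. By (3.3) and (3.4),

$$\tfrac12\sup_{a/q}q^{-1}\phi(x_{a/q})\le M_n\le C\sup_{a/q}q^{-1}\exp(-cx_{a/q}^2).\tag{4.1}$$

Put $Z_n=\sqrt n(r-\mu)$. Then $Z_n=O_p(1)$, $Z_n=O(\sqrt{\log\log n})$ a.s., and

$$c|x_{a/q}|-|Z_n|\le\sqrt n\,|a/q-\mu|\le C|x_{a/q}|+|Z_n|.\tag{4.2}$$

*Proof of* i). Fix $L$. Fractions with $q>L$ contribute at most $C/L$ to $M_n$. Fractions other than $\mu$ with $q\le L$ are bounded away from $\mu$, so by (4.1) and (4.2) they contribute $o(1)$. Thus $M_n\to0$ if $\mu$ is irrational. If $\mu=a/b$, then $M_n=b^{-1}\Psi(x_{a/b},b\kappa)+o(1)$. Here $x_{a/b}$ converges in distribution to $p\xi/d$, and $\Psi$ is continuous.

*Proof of* ii). Call a fraction *near* if $|x_{a/q}|\le\log n$. The other fractions contribute $O(1/n)$ to $M_n$. Let $q_*$ be the least denominator of a near fraction. If $\nu'>\nu$, then $|\mu-a/q|\ge cq^{-\nu'}$ for all fractions, and (4.2) gives

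$$q_*\ge c(\sqrt n/\log n)^{1/\nu'}\quad a.s.\text{ for large }n.\tag{4.3}$$

This proves the upper bound for finite $\nu$. For $\nu=\infty$ use $M_n\le C$.

For the lower bound, choose distinct fractions with $|\mu-a_j/q_j|=q_j^{-\nu_j}$, where $2\le\nu_j\to\nu$. Put

$$n_j=\lceil|\mu-a_j/q_j|^{-2}\rceil.\tag{4.4}$$

At $n=n_j$, (4.1) and (4.2) give

$$M_n\ge\tfrac12q_j^{-1}\phi(C+C|Z_n|).\tag{4.5}$$

Almost surely, this is eventually at least $n^{-1/(2\nu_j)}(\log n)^{-C}$. Since $\nu_j\ge2$, the term $M_n/\tau$ dominates the remainder $O(n^{-1}\log n)$, and ii) follows.

*Proof of* iii). Let $\mu$ be badly approximable. By (4.2), every fraction satisfies

$$q^{-1}\le Cn^{-1/4}(|x_{a/q}|+|Z_n|)^{1/2}.$$

So (4.1) gives $M_n\le Cn^{-1/4}(1+|Z_n|)^{1/2}$.

Dirichlet's theorem supplies $q\le n^{1/4}$ with $|q\mu-a|\le n^{-1/4}$. Bad approximability forces $q\ge cn^{1/4}$, so $|\mu-a/q|\le Cn^{-1/2}$. Therefore $M_n\ge\frac12n^{-1/4}\phi(C+C|Z_n|)$.

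If $\mu$ is irrational but not badly approximable, choose fractions with $q_j^2|\mu-a_j/q_j|\to0$. Along (4.4) we have $n_j^{1/4}/q_j\to\infty$, and (4.5) shows that $n^{3/4}\Delta_n\to\infty$ in probability along this sequence. Rational $\mu$ is covered by i).

*Proof of* iv). By Theorem 3.1 ii) and (3.4),

$$|D_W(x)-G_W(x)|\le\frac1\tau\sum\frac1qA(q\kappa|x-x_{a/q}|)+\frac{C\log n}{n},$$

where the sum is over near fractions with $q\le Q$. Each summand has integral at most $Cq^{-2}$.

Fractions with denominators in $[L,2L)$ are at least $(2L)^{-2}$ apart, so at most $1+CL^2n^{-1/2}\log n$ of them are near. Summing over dyadic $L$ gives

$$\sum q^{-2}\le Cq_*^{-2}+Cn^{-1/2}\log^2n.$$

Now apply (4.3) with $\nu'$ close to 2. This completes the proof.

Combining i) with Theorem 3.2 of Babu (1992), which covers the non-lattice case, we obtain the following.

**COROLLARY 4.1.** *For a non-degenerate population with finite fourth moment,*

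$$\sqrt n\sup_x|D_S(x\sigma_n)-\Phi(x)|\to0\quad a.s.$$

*if and only if either the population is non-lattice, or it is carried by $\alpha+\eta\mathbb Z$, with maximal span $\eta$, and $(EX_1-\alpha)/\eta$ is irrational.*

The half-sample method behaves differently. For integer data its standardized histogram is constant on consecutive intervals of length asymptotic to $2/(\sigma\sqrt n)$. Both its maximum distance and its average distance from $\Phi$ are therefore at least $cn^{-1/2}$, whatever the mean. For almost every mean, letting the size vary reduces these two errors to $O(n^{-3/4+\epsilon})$ and $O(n^{-1+\epsilon})$.

## 5. The limit law of the error

For a lattice $\Lambda\subset\mathbb R^2$ of covolume one, put

$$\mathcal M(\Lambda)=\sup\{u^{-1}\phi(v/u):(u,v)\in\Lambda,\ u>0\}.$$

The function $u^{-1}\phi(v/u)$, extended by zero to $u\le0$, is continuous away from the origin and tends to zero at infinity. Hence $\mathcal M$ is continuous on the space of such lattices. Let $H$ be its distribution function under the $SL_2(\mathbb R)$-invariant probability measure on that space.

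We use two known facts.

(a) For almost every $\mu$, the lattices

$$L(\mu,t)=\{(qt^{-1/4},(a-q\mu)t^{1/4}):q,a\in\mathbb Z\}$$

are equidistributed for the invariant measure when $\log t$ is uniform on $[0,R]$ and $R\to\infty$. This follows from the ergodic theorem; see Kleinbock, Shi and Weiss (2017).

(b) Under the invariant measure, the expected number of primitive lattice vectors in a Borel set is $6/\pi^2$ times its area (Siegel (1945)).

**THEOREM 5.1.** *There is a set of full Lebesgue measure such that, for every population as in Section 2 with $\mu$ in this set, and every $t$,*

$$\frac1{\log m}\sum_{n\le m}\frac1nP(2\tau h^{-1/2}\Delta_n\le t)\to H(t)\quad\text{as }m\to\infty.$$

*The factor $2\tau h^{-1/2}$ equals $\sigma_n^{1/2}n^{3/4}$ for Hartigan's method, and twice this for the Poisson bootstrap. Moreover,*

$$1-H(t)=\frac{3}{2\pi^{5/2}t^2}\quad\text{for }t\ge t_0=(2\pi^2e)^{-1/4}.\tag{5.1}$$

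PROOF. Take $\mu$ irrational with $\nu=2$ and satisfying (a). By (3.3), (3.4) and (4.3), almost surely

$$2M_n=\sup_{a/q}q^{-1}\phi(x_{a/q})+O(n^{-1/2+\epsilon}).$$

It follows that

$$2\tau h^{-1/2}\Delta_n=\mathcal M(\Lambda_n)+o(1),\qquad \Lambda_n=\{(q\sqrt h,\ (a-q\bar X)/\sqrt h):q,a\in\mathbb Z\}.$$

With $s_n=h\sqrt n$, we have $\Lambda_n=\Gamma_nL(\mu,n)$, where

$$\Gamma_n(u,v)=(s_n^{1/2}u,\ s_n^{-1/2}(v-Z_nu)).$$

The matrices $\Gamma_n$ converge in distribution to a random element $\Gamma$ of $SL_2(\mathbb R)$. For bounded Lipschitz $f$, the functions $L\mapsto Ef(\mathcal M(\Gamma_nL))$ are uniformly bounded. They converge, uniformly on compact sets, to the continuous function $Ef(\mathcal M(\Gamma L))$.

For $n\le t\le n+1$, the lattices $L(\mu,t)$ and $L(\mu,n)$ differ by a matrix tending to the identity. So (a) also holds for the sequence $L(\mu,n)$ with weights $1/n$. Consequently the logarithmic average of $Ef(2\tau h^{-1/2}\Delta_n)$ tends to the invariant integral of $Ef(\mathcal M(\Gamma L))$. By invariance this is $\int f\,dH$. The positive level sets of $u^{-1}\phi(v/u)$ have area zero, and $\mathcal M>0$, so $H$ is continuous by (b). The first assertion follows.

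Next, $\mathcal M(\Lambda)>t$ exactly when $\Lambda$ has a primitive vector in the set $\{0<u<\phi(v/u)/t\}$. This set has area

$$\frac1{2t^2}\int\phi^2=\frac1{4\sqrt\pi\,t^2}.$$

Two distinct primitive vectors in it, with slopes $z_1$ and $z_2$, would have a non-zero integer determinant of modulus less than

$$t^{-2}\phi(z_1)\phi(z_2)|z_1-z_2|\le t_0^2/t^2.$$

For $t\ge t_0$ there is therefore at most one such vector, and (b) gives (5.1). This completes the proof.

In particular, the median of $H$ is $\sqrt3\,\pi^{-5/4}\approx0.414$, and $H$ has infinite variance.

## 6. Comparison with the bootstrap

Let $J_n$ be the distribution function of $\sqrt n(\bar X-\mu)/\sigma$. For Efron's bootstrap estimate $J_n^*$, Singh (1981) proved that

$$\limsup_{n\to\infty}\sqrt n\sup_x|J_n^*(x)-J_n(x)|=\phi(0)/\sigma\quad a.s.$$

Random size halves this constant when the mean is irrational.

**THEOREM 6.1.** *Under the assumptions of Section 2, let $\mu$ be irrational, and let the weights be Poisson or Bernoulli with $p=\lambda$. Then*

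$$\sqrt n\sup_x|D_W(x)-J_n(x)|\to\frac{\phi(0)}{2\sigma}\quad a.s.$$

PROOF. Esseen's expansion states that, uniformly in $x$,

$$J_n(x)=\Phi(x)+\frac{\phi(x)}{\sqrt n}\left\{\frac\gamma6(1-x^2)+\frac1\sigma\psi(n\mu+x\sigma\sqrt n)\right\}+o(n^{-1/2}).$$

Since $c_W=1$ and $\gamma_n\to\gamma$ a.s., Theorem 4.1 i) shows that $D_W$ equals the same expression without the term in $\psi$. The result follows.

The constant is locally minimax. To see this, move mass $n^{-3/2}$ from one atom of the population to a larger one. The law of the sample changes by $O(1/n)$ in total variation. The jump of $J_n$ corresponding to $\sum X_i=\lceil n\mu\rceil$ moves strictly to the left, and its size is asymptotic to $\phi(0)/(\sigma\sqrt n)$. So the two versions of $J_n$ are at least $(1+o(1))\phi(0)/(\sigma\sqrt n)$ apart. Under one of the two populations, any estimator must err by at least half this amount with probability at least $1/2-o(1)$. An estimated Edgeworth expansion also attains the constant. The point of Theorem 6.1 is that a plain histogram does so, with no added noise.

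In Efron's bootstrap the denominator is itself random when the statistic is a ratio. Let $(U_i,V_i)$ be i.i.d. in $\mathbb Z^2$, with finite fourth moments and $EV_1>0$. Assume that the differences of the atoms generate $\mathbb Z^2$. An example is the proportion of successes among the sampled units that fall in a proper subpopulation. Put

$$\rho=EU_1/EV_1,\qquad s^2=\operatorname{Var}(U_1-\rho V_1)/(EV_1)^2.$$

Let $\hat\rho,\hat s$ be the plug-in estimates and $\rho^*$ the bootstrap version of $\hat\rho$. Define

$$\Delta_n^B=\sup_x\big|P^*(\sqrt n(\rho^*-\hat\rho)\le x\hat s)-P(\sqrt n(\hat\rho-\rho)\le xs)\big|.$$

**THEOREM 6.2.** *Under these assumptions:*

i) *$\sqrt n\,\Delta_n^B\to0$ a.s. if $\rho$ is irrational, whereas $\sqrt n\,\Delta_n^B$ is bounded away from zero in probability if $\rho$ is rational;*

ii) *if $\rho$ is irrational with exponent $\nu$, then $\limsup\log\Delta_n^B/\log n=-1/2-1/(2\nu)$ a.s.;*

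iii) *$\Delta_n^B=O_p(n^{-3/4})$ if and only if $\rho$ is badly approximable.*

PROOF. A law with masses $p_y$ has characteristic function of squared modulus

$$1-\sum_{y,y'}p_yp_{y'}\big(1-\cos(t\cdot(y-y'))\big).$$

Retain finitely many atoms whose differences generate $\mathbb Z^2$, and argue as in Theorem 4.1. This gives (3.1) and (3.2) for the sample and, almost surely for large $n$, for the bootstrap sample. The values of $(r,h)$ are $(\rho,s/\sqrt n)$ and $(\hat\rho,\hat s/\sqrt n)$ respectively.

The coefficients of $n^{-1/2}$ in the two functions $G$ are smooth functions of moments of order at most three. By the Marcinkiewicz–Zygmund strong law, the two functions differ by $o(n^{-3/4})$ a.s., uniformly in $x$. The upper bounds in the proof of Theorem 4.1 used only (4.1), (4.2) and the two bounds on $Z_n$. They apply here with $Z_n=0$ and with $Z_n=\sqrt n(\hat\rho-\rho)$. This proves all the upper bounds.

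For the lower bounds with $\rho$ irrational, take fractions satisfying $|\rho-a_j/q_j|\le q_j^{-2}$, and define $n=n_j$ by (4.4) with $\rho$ in place of $\mu$. If $\rho$ is rational, take $a_j/q_j=\rho$ and all large $n$. In both cases $q_j\le n^{1/4}$.

By Theorem 3.1 i), the true distribution has an atom of mass at least $c/(q_j\sqrt n)$ at a point $x_j=O(1)$. By the same result, the bootstrap distribution has less than half that mass at $x_j$, unless

$$y_j=\hat\rho+x_j\hat s/\sqrt n$$

is a fraction with denominator at most $Cq_j$. Such fractions are at least $cn^{-1/2}$ apart, while $\sqrt n(y_j-\rho)-x_js$ has a non-degenerate normal limit. The exceptional event therefore has probability tending to zero.

Hence $\Delta_n^B\ge c/(q_j\sqrt n)$ with probability tending to one along the sequence, and so almost surely infinitely often. Choosing the fractions as in the proof of Theorem 4.1 completes the proof.

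## Appendix

We assume (3.1) and (3.2), and that $n$ is large. Let $g_0$ be the normal density with the mean and covariance matrix of $(T,N)$. Let $g$ be the corresponding one-term Edgeworth density, with Fourier transform

$$\hat g_0(t)\Big\{1+\frac{i^3}{6}E\big(t_1T+t_2(N-EN)\big)^3\Big\}.$$

Put $e(u,v)=\exp\{-c(u^2+(v-EN)^2)/n\}$. For partial derivatives of order $l=0,1,2$,

$$|\partial^lg|+|\partial^lg_0|\le Cn^{-1-l/2}e,\qquad |g-g_0|\le Cn^{-3/2}e.\tag{A.1}$$

**LEMMA A.1.** $\ \sum_{j,k}|P(S=j,N=k)-g(j-rk,k)|=O(n^{-1}\log n)$.

PROOF. The function $g(j-rk,k)$ is the one-term Edgeworth density of $(S,N)$. Write $Y_i^0=Y_i-EY_i$. By (3.1), $E|Y_i^0|^2\le C\sqrt n$. So, for $|t|\le n^{-1/3}$,

$$\log Ee^{it\cdot Y_i^0}=-\tfrac12E(t\cdot Y_i^0)^2+\tfrac{i^3}6E(t\cdot Y_i^0)^3+O(|t|^4E|Y_i^0|^4).$$

Sum over $i$ and exponentiate. In this range, the characteristic function of $(S,N)$ differs from the Fourier transform of its Edgeworth density by at most

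$$C(n|t|^4+n^2|t|^6)e^{-cn|t|^2}.$$

For $|t|>n^{-1/3}$, the characteristic function is exponentially small on $[-\pi,\pi]^2$ by (3.2), and the transform has an exponentially small integral. Fourier inversion shows that each summand in the lemma is $O(n^{-2})$.

A square of side $C\sqrt{n\log n}$ centered at the mean contains $O(n\log n)$ integer points, which therefore contribute $O(n^{-1}\log n)$. For large $C$, the sum of $|g|$ outside the square is $O(1/n)$. By Poisson summation, $\sum_{j,k}g(j-rk,k)=1+O(1/n)$. So the probability outside the square is also $O(n^{-1}\log n)$. This completes the proof.

The next lemma describes the superposition of the different lattices.

**LEMMA A.2.** *Let $w$ be the normal density with mean $m$ and variance $\omega^2$. For any real $y$ and any fraction $a/q$, with $\delta=qy-a$,*

$$\Big|\sum_{k\in\mathbb Z}w(k)\psi(ky)-\frac1qB(m\delta,\omega|\delta|)\Big|\le2|\delta|+w(m)+\sum_{l\ge1}e^{-2\pi^2l^2\omega^2/q^2}.$$

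PROOF. For each residue $j$ modulo $q$, put $f_j(v)=\psi((ja+v\delta)/q)$. Then $\psi(ky)=f_j(k)$ when $k\equiv j$. Since $a$ is prime to $q$, the identity $\sum_{l=0}^{q-1}\psi(t+l/q)=\psi(qt)$ gives

$$\sum_jf_j(v)=\psi(v\delta).$$

Let $\chi_j$ be the measure with mass $w(k)$ at each $k\equiv j$, minus the measure $q^{-1}w(v)\,dv$. The difference to be estimated is $\sum_j\int f_j\,d\chi_j$.

By Poisson summation, the total mass $\epsilon_j$ of $\chi_j$ satisfies

$$|\epsilon_j|\le\frac2q\sum_{l\ge1}e^{-2\pi^2l^2\omega^2/q^2}.$$

Subtract a point mass $\epsilon_j$ at $m$, obtaining a measure $\tilde\chi_j$ of total mass zero. As $|f_j|\le1/2$, this accounts for the last term of the bound.

Consider an open or closed half-line with endpoint $u$. Either it or its complement excludes $m$, and $w$ is monotone on that set. Comparison of a monotone sum with its integral shows that the $\tilde\chi_j$-measure of the half-line has modulus at most $w(u)$. Integration by parts now gives

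$$\Big|\int f_j\,d\tilde\chi_j\Big|\le\int w\,|df_j|.$$

If $\delta=0$, the right side vanishes. Otherwise $f_j$ has slope $-\delta/q$ between jumps of modulus one. As $j$ varies, these jumps occur exactly once at each point of $\delta^{-1}\mathbb Z$. Therefore

$$\sum_j\int w\,|df_j|=|\delta|+\sum_{l\in\mathbb Z}w(l/\delta)\le2|\delta|+w(m),$$

by the unimodality of $w$. This completes the proof.

PROOF OF THEOREM 3.1. Chebyshev's inequality gives $P(N\le0)=O(1/n)$. First let $|x|\le\ell=2\sqrt{\log n}$, and put $y=r+hx$. By Lemma A.1,

$$F(x)=\sum_k\sum_{j\le ky}g(j-rk,k)+O(n^{-1}\log n).$$

For smooth, rapidly decreasing $f$, the Euler–Maclaurin formula gives

$$\sum_{j\le t}f(j)=\int_{-\infty}^tf+\psi(t)f(t)+O\Big(\int|f''|\Big).$$

Apply this to the inner sum. Then apply it, with $t\to\infty$, to the function $v\mapsto\int_{-\infty}^{hxv}g(u,v)\,du$. By (A.1) the errors total $O(1/n)$. Hence

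$$F(x)=\iint_{u\le hxv}g(u,v)\,du\,dv+\sum_k\psi(ky)g(hxk,k)+O(n^{-1}\log n).\tag{A.2}$$

The double integral is the one-term Edgeworth approximation to $P(T-hxN\le0)$. The variable $T-hxN$ has mean $-\tau x$, variance $\tau^2(1-2\beta x+O(x^2/n))$ and third cumulant $ET^3+O(|x|\sqrt n)$. The standardized argument is thus $x+\beta x^2+O(|x|^3/n)$. Taylor's formula shows that the integral equals $G(x)+O(n^{-1}\log n)$.

Since $hxk-\tau x=hx(k-EN)$, the bounds (A.1) also give

$$\sum_k|g(hxk,k)-g_0(\tau x,k)|=O((1+|x|)/n).\tag{A.3}$$

Moreover $g_0(\tau x,k)=\tau^{-1}\phi(x)w(k)$, where $w$ is the normal density with mean $(1+\beta x)EN$ and variance $\omega^2$. For $q\le Q$ and $|\delta|\le1/Q$, the bound in Lemma A.2 is $O(\sqrt{\log n/n})$. Together with (A.2) and (A.3), this proves ii) for $|x|\le\ell$.

In particular, $F(-\ell)$ and $1-F(\ell)$ are $O(n^{-1}\log n)$. So ii) extends to all $x$, and i) holds when $|x_{a/q}|>\ell$. For $x=x_{a/q}$ with $|x|\le\ell$, Lemma A.1 and (A.3) give

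$$P(S/N=a/q)=\tau^{-1}\phi(x)\sum_{q\mid k}w(k)+O(n^{-1}\log n).$$

By unimodality the sum is $1/q+O(1/\omega)$. This proves i).

The upper bound in iii) follows from ii) and Dirichlet's theorem, because $\omega|\delta|=q\kappa|x-x_{a/q}|$.

For the lower bound we need one property of $B$. For $s>0$, the function $B(\cdot,s)$ is odd, has period one, and vanishes at $0$ and $1/2$. Its derivative is the wrapped normal density minus one, which decreases on $(0,1/2)$. On that interval $B$ is therefore concave and non-negative, and $\partial_sB=s\,\partial_t^2B\le0$. So there is $t_s\in(0,1/2)$ such that

$$B(t_s,s')\ge B(t_s,s)=A(s)\quad\text{for }0<s'\le s.\tag{A.4}$$

Now fix $a/q$ and $x$. Write $x_0=x_{a/q}$ and $s=q\kappa|x-x_0|$. It suffices to show that

$$\sup|F-G|\ge\frac{\phi(x)A(s)}{q\tau}-\frac{C\log n}{n}.\tag{A.5}$$

This is trivial if $q>Q$, or $|x|>\ell$, or $s>\sqrt{\log n}$. Otherwise $x_0=O(\sqrt{\log n})$, and ii) applies with this fraction at every $x'$ between $x_0$ and $x$. The first argument of $B$ there is

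$$q\tau(x'-x_0)(1+\beta x'),$$

whose derivative in $x'$ is at least $q\tau/2$.

If $|x-x_0|\le2/(q\tau)$, take $x'=x_0$, where $B=1/2\ge A(s)$. If not, move $x'$ from $x$ towards $x_0$, through a distance at most $2/(q\tau)$, until the first argument is congruent to $t_s$ modulo one. The second argument then lies in $(0,s]$, so $B\ge A(s)$ by (A.4). In both cases $\phi(x')=\phi(x)+O(n^{-1/2})$, and (A.5) follows from ii) at $x'$. This completes the proof of Theorem 3.1.
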